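# Learning Multi-Prototype Classifiers in Smoothed Polynomial Time under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-prototype classifier gives several affine scores to each class and returns the class of the largest score. The label does not reveal which prototype won, so training is non convex. In the worst case it is hard for statistical query algorithms, even with Gaussian inputs.

We prove that a small random perturbation of the prototypes removes this hardness. Take any $K$ prototypes in the unit ball of $\mathbb R^d$ and move each by an independent Gaussian vector of length about $\sigma\le 1$, where $\sigma\ge d^{-\delta_1}\ln(dK/\epsilon)$ and $\delta_1>0$ is a small absolute constant. With high probability, the resulting classifier can be learned to error $\epsilon$ from noiseless standard Gaussian examples in time polynomial in $d$, $K$ and $1/\epsilon$. The number of prototypes may far exceed the dimension, and offsets and classes are arbitrary. The output is again a multi-prototype classifier, with at most $K(K-1)$ prototypes.

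The algorithm locates the decision boundary through differential equations that the class regions approximately satisfy. It needs only that each score can be raised with polynomially small effect on the others. A statistical query lower bound shows that "polynomially small" cannot be weakened to "vanishing".

**Keywords:** multiclass classification, multi-prototype classifiers, smoothed analysis, method of moments, semidefinite programming

## 1. Introduction

A multi-prototype classifier on $\mathbb R^d$ consists of prototypes $w_1,\dots,w_K$, offsets $b_1,\dots,b_K$, and a map $\mathcal C$ from prototypes to classes $\{1,\dots,m\}$, with $m\le K$. It applies the winner-take-all rule

$$H(x)=\mathcal C\Big(\arg\max_r a_r(x)\Big),\qquad a_r(x)=\langle w_r,x\rangle+b_r. \tag{1}$$

The Euclidean nearest-prototype rule is the case $b_r=-\|w_r\|^2/2$.

With one prototype per class, the label names the winner and training is convex (Crammer and Singer, 2001). With several, the winner is hidden. Aiolli and Sperduti (2005) treated it as an integer variable and optimized it by annealed local search. They obtained compact and accurate classifiers in experiments, but no guarantee that a good classifier is found when one exists.

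Some assumption is needed for such a guarantee. Every two-valued function of one projection with fewer than $K$ sign changes has the form of Eq. (1). Under Gaussian inputs, these functions can have statistical query complexity $d^{\Omega(K)}$ (Diakonikolas et al., 2020). We show that such examples are fragile, in the sense of smoothed analysis (Spielman and Teng, 2004).

**Theorem 1** *There are absolute constants $\delta_1,C>0$ and a randomized algorithm with the following property. Let $K\ge2$, $0<\epsilon<1/2$ and*
$$d^{-\delta_1}\ln(dK/\epsilon)\le\sigma\le1.$$
*Let $w_r=\bar w_r+\sigma g_r$, where the $\bar w_r$ are arbitrary vectors of norm at most 1 and the $g_r\sim N(0,I/d)$ are independent. Offsets and classes are arbitrary.*

*Given $K,\sigma,\epsilon$ and independent examples $(x,H(x))$ with $x\sim N(0,I)$, the algorithm runs in time $(dK/\epsilon)^C$. With probability at least $0.9$ over the perturbation, the examples and its own choices, it returns a classifier of the form of Eq. (1) with at most $K(K-1)$ prototypes and error at most $\epsilon$.*

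### 1.1 Motivations and Related Work

Later multi-prototype methods, such as those of Wang et al. (2011) and Kantchelian et al. (2014), also rely on local optimization. General methods with guarantees under Gaussian inputs are not polynomial. Polynomial regression (Klivans et al., 2008) is exponential in $1/\epsilon$. Subspace recovery followed by exhaustive search (Diakonikolas et al., 2025) is exponential in $K$.

Two recent polynomial-time results are closer, and both use information that is missing here. Diakonikolas et al. (2026) tolerate label noise with one prototype per class, so a clean label identifies the winner. Zhou (2026) solves max-affine regression with an exponent depending on a separation constant. That algorithm observes the winning score and selects the examples where it is large. We know of no earlier polynomial-time algorithm for learning Eq. (1) from two class labels when $K$ is much larger than $d$, even for random prototypes.

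Smoothed and overcomplete tensor decompositions (Bhaskara et al., 2014; Ma et al., 2016) apply when moments are sums of one term per component. Here all the prototypes interact, and moments receive contributions from faces of many codimensions. Our approach is closer to shape reconstruction from moments by Stokes' formula (Lasserre and Putinar, 2014; Bréhard et al., 2019). Those methods need moments of order at least the degree of the boundary, which here can be of order $K^2$. We use order $O(\ln(dK/\epsilon)/\ln d)$.

The idea is the following. Differentiate a class indicator many times along a direction that raises essentially only $a_r$, and then along one that raises essentially only $a_s$. Up to a tiny error, what remains is supported on the hyperplane $a_r=a_s$, and a power of $a_r-a_s$ annihilates it. This gives an approximate differential equation for each pair of prototypes. The learner does not know these equations, but it can measure how well any proposed equation holds. That turns out to be enough to find the hyperplanes.

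Section 2 states a deterministic version of the result. Section 3 studies the faces of the classifier, and Section 4 derives the equations. In Section 5 we find the hyperplanes of the decision boundary, and in Section 6 we turn them into prototypes. Section 7 deduces Theorem 1 and gives the lower bound.

## 2. Preliminaries

Let $\kappa\ge1$. We call the prototypes *$(\kappa,\mu)$-steerable* if $\|w_r\|\le1$ for all $r$ and there are vectors $u_r$ and numbers $c_r$ such that

$$\|u_r\|\le\kappa,\qquad \big|\langle u_r,w_t\rangle-c_r-\mathbf 1[t=r]\big|\le\mu\quad\text{for all } r,t. \tag{2}$$

Apart from a common shift, a step $u_r$ raises the $r$-th score by about one and moves the others by at most $\mu$. The learner is not given the $u_r$.

**Theorem 2** *There are absolute constants $\delta,C>0$ and a randomized algorithm with the following property. Let $K\ge2$, $0<\epsilon<1/2$, $R\ge d$ and $N=RK/\epsilon$. Suppose that the prototypes are $(\kappa,\mu)$-steerable with*
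$$\mu\le R^{-1/4},\qquad \kappa\ln N\le R^{\delta}.$$
*Given $K,\kappa,R,\epsilon$ and noiseless standard Gaussian examples, the algorithm runs in time $N^C$. With probability at least $0.95$ it returns a classifier of the form of Eq. (1) with at most $K(K-1)$ prototypes and error at most $\epsilon$.*

**Constants.** Put $B=\kappa\ln N$. We use two thresholds $\alpha,\eta\ge N^{-c_0}$, where the absolute constant $c_0$ is fixed in Section 6. We write $X\lesssim Y$ for $X\le N^{O(1)}Y$. Constants hidden by $O(\cdot)$ and $\lesssim$ depend on neither $c_0$ nor $\delta$. "Polynomial" means bounded by a power of $N$ depending only on $c_0$.

The constant $\delta$ is chosen last. Since $\ln4\le B\le R^\delta$ and $B\ge\ln R$, a small $\delta$ makes $R$ and $B$ large, and makes $B^{O(1)}$ smaller than any prescribed power of $R$.

Time counts real arithmetic operations, with numerical subroutines run to exponentially small error. The algorithm estimates polynomially many expectations of polynomial variance, each from fresh examples and to inverse-polynomial accuracy. By Chebyshev's inequality, all estimates are accurate with probability $0.99$. We assume this from now on.

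**Offsets.** Shift the offsets so that the largest is zero. The probability that some prototype with $b_r<-B$ wins is at most $K\exp(-B^2/8)\le N^{1-(\ln N)/8}$. Deleting these prototypes changes the error by less than $\epsilon/2$, and changes no label in the sample with probability $0.99$. We therefore assume $-B\le b_r\le0$ and aim for error $\epsilon/2$.

**Moments.** Let $\gamma$ denote the standard Gaussian density and measure. For a polynomial, $\|\phi\|$ is its norm in $L^2(\gamma)$. For a tempered distribution $T$, put

$$\|T\|_D=\sup\{|\langle T,\phi\gamma\rangle|:\ \deg\phi\le D,\ \|\phi\|\le1\}.$$

This is the Euclidean norm of the numbers $\langle T,h_\beta\gamma\rangle$, $|\beta|\le D$, where the $h_\beta$ are the orthonormal Hermite polynomials. Their recurrences give, for affine $\lambda$,

$$\sum_i\|\partial_iT\|_D^2\le(D+1)\|T\|_{D+1}^2,\qquad \|\lambda T\|_D\le3\sqrt{D+1}\,\|\lambda\|\,\|T\|_{D+1}. \tag{3}$$

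We use two classical inequalities. The first is hypercontractivity: $\|\phi\|_{L^p}\le p^{D/2}\|\phi\|$ for $p\ge2$ and $\deg\phi\le D$ (O'Donnell, 2014). The second follows from the isoperimetric inequality for a Gaussian conditioned on a convex set (Bakry and Ledoux, 1996). If $G$ is closed and convex and $U$ is a finite union of polyhedra, then

$$\min\{\gamma(G\cap U),\gamma(G\setminus U)\}\le2\int_{G\cap\partial U}\gamma. \tag{4}$$

Finally, a few scores can be steered exactly.

**Lemma 3** *Let $|S|\le2B$ and $z\in\mathbb R^S$. There are a number $c$ and a vector $u$ with $\|u\|\le2|S|\kappa\|z\|_\infty$ such that $\langle u,w_t\rangle-c$ equals $z_t$ for $t\in S$, and has absolute value at most $\|z\|_\infty/2$ for $t\notin S$.*

**Proof.** Take $u=\sum_{r\in S}y_ru_r$ and $c=\sum_{r\in S}y_rc_r$. The equations on $S$ read $(I+E)y=z$, where the entries of $E$ are bounded by $\mu$. Since $|S|\mu\le1/4$, there is a solution with $\|y\|_\infty\le2\|z\|_\infty$. Both bounds follow. □

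In particular, for such a set $S$, each prototype is at distance at least $1/(4B^2)$ from the affine hull of the others in $S$.

## 3. The Faces of a Multi-Prototype Classifier

For a nonempty set $S$ of at most $B$ indices, let $L_S$ be the affine subspace where the scores in $S$ coincide. The *face* $F_S\subseteq L_S$ is the polyhedron where they are also maximal. For $U\subseteq L_S$, define $\operatorname{ar}(U)=\int_U\gamma$, using Lebesgue measure on $L_S$.

Fix $r\in S$, and let $V_S$ be the volume of the parallelepiped spanned by the vectors $w_t-w_r$, $t\in S\setminus\{r\}$. It does not depend on $r$, and $(4B^2)^{-|S|}\le V_S\le2^{|S|}$. Let $\nu_S$ be Lebesgue measure on $F_S$ divided by $V_S$, and let $\omega_S=\int\gamma\,d\nu_S$. Thus $\nu_{\{r\}}$ is the indicator of the cell of $r$.

If $u$ is parallel to $L_S$, the divergence theorem gives

$$\partial_u\nu_S=\sum_{t\notin S}\langle u,w_r-w_t\rangle\,\nu_{S\cup\{t\}}. \tag{5}$$

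Indeed, the hyperplanes $L_{S\cup\{t\}}$ of $L_S$ are distinct by Lemma 3. The inner normal to each is the component of $w_r-w_t$ parallel to $L_S$, which has length $V_{S\cup\{t\}}/V_S$.

For a pair $e=\{r,s\}$, taken in either order, put $\lambda_e=(a_r-a_s)/\|w_r-w_s\|$ and $n_e=\nabla\lambda_e$. Eq. (2) gives $\|w_r-w_s\|\ge1/(2\kappa)$, so $|\lambda_e(0)|\le2B^2$. It also gives $|\langle u_r,n_e\rangle|,|\langle u_s,n_e\rangle|\ge1/4$. We call $e$ a *wall* if $\mathcal C(r)\ne\mathcal C(s)$, and a *heavy* wall if in addition $\operatorname{ar}(F_e)\ge\alpha$.

There can be about $K^j$ faces with $j$ indices, but their total mass is much smaller. Bounds of this kind for rectangles go back to Anderson et al. (1998).

**Lemma 4** *Let $1\le D,j\le B$.*

*(a) If $\deg\phi\le D$, then $\int|\phi|\gamma\,d\nu_S\le B^{O(D)}\|\phi\|\,(\omega_S+\exp(-B^4))$.*

*(b) For every nonempty $S_0$,*
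$$\sum_{S\supseteq S_0,\ |S|=j}\|\nu_S\|_D\le B^{O(D+j)}\big(\omega_{S_0}+\exp(-B^3)\big).$$

*(c) $\sum_{|S|=j}\|\nu_S\|_D\le B^{O(D+j)}$.*

**Proof.** Rotate so that $L_S$ is given by fixing the first $|S|-1$ coordinates to a vector $y$. In one variable, $|h_n(t)|\le(1+|t|)^n$. By Cauchy–Schwarz, the restriction $\phi(y,\cdot)$ therefore has norm at most $(B(1+\|y\|))^D\|\phi\|$. With $p=B^4$, hypercontractivity gives

$$\Big(\int_{L_S}|\phi|^p\gamma\Big)^{1/p}\le p^{D/2}\big(B(1+\|y\|)\big)^D\exp\Big(-\frac{\|y\|^2}{2p}\Big)\|\phi\|\le B^{O(D)}\|\phi\|,$$

because the maximum over $y$ has $\|y\|\le\sqrt{pD}$. Part (a) follows from Hölder's inequality, $V_S^{-1/p}\le3$, and $\omega^{1-1/p}\le3(\omega+\exp(-p))$.

Next, apply Lemma 3 with $z=(1,\dots,1)$. The resulting $u$ is parallel to $L_S$, and every coefficient in Eq. (5) is at least $1/2$. Pairing that equation with $\gamma$ and using (a), we get

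$$\sum_{t\notin S}\omega_{S\cup\{t\}}\le2\int\langle u,x\rangle\gamma\,d\nu_S\le B^{O(1)}\big(\omega_S+\exp(-B^4)\big).$$

There are at most $K^j\le\exp(B^2)$ sets of size $j$. Induction on $j$, followed by (a), proves (b). For (c), sum (b) over all singletons, whose masses add up to one. □

We will use the following consequence of the product rule. If $\lambda_e^jT=0$ with $j\ge1$, then

$$\lambda_e^{j+1}\partial_vT=0,\qquad\lambda_e^j\partial_vT=-j\langle v,n_e\rangle\lambda_e^{j-1}T. \tag{6}$$

**Lemma 5** *Let $e=\{r,s\}$. Let $T=\sum c_S\nu_S$, where $|c_S|\le2$ and the sum is over sets $S\ne e$ of size at most two. If $i,j\ge1$ and $i+j+D+2\le B$, then $\partial_{u_r}^i\partial_{u_s}^jT=T'+T''$ with*
$$\lambda_e^{i+j}T'=0,\qquad\|T''\|_D\le\mu^{\min(i,j)}B^{O(i+j+D)}.$$

**Proof.** We keep a sum of terms $c\,\partial_{v_1}\cdots\partial_{v_l}\nu_S$ with unit vectors $v_1,\dots,v_l$. Its *weight* is the maximum over $S$ of the sum of $|c|$ over the terms with index set $S$.

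To apply $\partial_{u_r}$ to a term, take $u'$ from Lemma 3 with $z_t=\langle u_r,w_t\rangle-c_r$ for $t\in S$. Then $u_r-u'$ is parallel to $L_S$, so Eq. (5) gives

$$\partial_{u_r}\nu_S=\partial_{u'}\nu_S+\sum_{t\notin S}y_t\,\nu_{S\cup\{t\}}.$$

We always have $\|u'\|\le4B^2$ and $|y_t|\le3$. If $r\notin S$, then $\|u'\|\le2B^2\mu$, and $|y_t|\le2\mu$ for $t\ne r$.

A set arises from at most $B$ smaller ones, so one differentiation multiplies the weight by at most $B^3$. Index sets only grow. Hence $\partial_{u_r}$ multiplies the weight of the terms that omit $r$ by at most $\mu B^3$, and $\partial_{u_s}$ multiplies it by at most $B^3$. The same holds with $r$ and $s$ exchanged.

At the end, let $T''$ collect the terms that omit $r$ or $s$. Its weight is at most $4\mu^{\min(i,j)}B^{3(i+j)}$, so Eq. (3) and Lemma 4(c) bound its norm. Every other term has $S\supseteq e$, and hence $\lambda_e\nu_S=0$. Its index set has grown at least once, so it carries at most $i+j-1$ derivatives. By Eq. (6), $\lambda_e^{i+j}$ annihilates it. □

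The last lemma of this section says that a polynomial cannot be small on a heavy wall unless it is small on the whole hyperplane. Let $\gamma_e$ be the standard Gaussian on $L_e$, centered at the point nearest the origin. Write $\|\cdot\|_e$ for the norm of $L^2(\gamma_e)$.

**Lemma 6** *If $e$ is heavy and $\deg g\le k$ with $1\le k\le B$, then $\int_{F_e}g^2\gamma\ge B^{-O(k)}\operatorname{ar}(F_e)\|g\|_e^2$.*

**Proof.** Use the center of $\gamma_e$ as origin of $L_e$. The face is defined by $q_t\le0$ for $t\notin e$, where $q_t=a_t-a_r$. Lemma 3 gives $u$ parallel to $L_e$ with $\|u\|\le4\kappa$ and $\langle\nabla q_t,u\rangle\le-1/2$.

Call $y$ *tame* if $|\langle u,y\rangle|\le B^2\|u\|$ and $|\langle\nabla q_t,y\rangle|\le B^2$ for all $t$. This fails with probability at most $2K\exp(-B^4/8)$. Let $F'$ be the tame part of $F_e$ translated by $B^{-4}u$. The translation reduces the density by at most a factor two, so $\gamma_e(F')\ge\gamma_e(F_e)/4$. On $F'$ we have $q_t\le-B^{-4}/2$.

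Take $y\in F'$ and a tame $z$, and put $y_\theta=y\cos\theta+z\sin\theta$. Then $q_t(y_\theta)\le-B^{-4}/2+3B^2\theta$, so $y_\theta\in F_e$ for $0\le\theta\le B^{-7}$. The function $g(y_\theta)$ is a trigonometric polynomial of degree at most $k$. Lagrange interpolation at $2k+1$ equally spaced points $\theta_l$ of this interval gives

$$g(z)^2\le B^{O(k)}\sum_lg(y_{\theta_l})^2.$$

Integrate over these $y$ and $z$. For independent Gaussian $y,z$, each $y_{\theta_l}$ has law $\gamma_e$. Therefore

$$\gamma_e(F')\int_{\rm tame}g^2\,d\gamma_e\le B^{O(k)}\int_{F_e}g^2\,d\gamma_e.$$

By hypercontractivity, the integral on the left is at least $\|g\|_e^2/2$. □

## 4. Differential Equations for the Class Regions

Fix a class $c$ and let $f(x)=\mathbf 1[H(x)=c]$. A *wall of $c$* is a wall with one prototype in class $c$, which we list first. Put $f_r=\mathbf 1[\mathcal C(r)=c]$. By Eq. (5),

$$\partial_vf=\sum_{\{r,s\}}(f_r-f_s)\langle v,w_r-w_s\rangle\,\nu_{\{r,s\}}. \tag{7}$$

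For a wall $e$ of $c$, the corresponding term is $\langle v,n_e\rangle$ times Lebesgue measure on $F_e$. Derivatives of $f$ can be measured from examples, because

$$\langle\partial_vf,\psi\gamma\rangle=\mathbb E\big[f(x)(\langle v,x\rangle\psi(x)-\partial_v\psi(x))\big]. \tag{8}$$

Let $k\ge2$ be the least power of two with $R^{k/1000}\ge1/\alpha$, and put $\Lambda=R^{k/100}$. Then $R^k$ is polynomial and $100k\le B$. We consider operators of order $k$ with polynomial coefficients,

$$\mathcal A=\sum_{j=0}^k\langle A_j,\ x^{\otimes j}\otimes\nabla^{\otimes k}\rangle,$$

where each tensor $A_j$ is symmetric in both groups of indices. Let $\|\mathcal A\|$ be the Euclidean norm of all their entries. The *symbol* $\mathcal A(x,v)$ is obtained by replacing $\nabla$ with $v$. The quadratic form

$$Q(\mathcal A)=\|\mathcal Af\|_{30k}^2+R^{-k}\|\mathcal A\|^2$$

measures how well the equation $\mathcal Af=0$ holds. It is determined by the moments of $f$ of degree at most $32k$. Because of the second term, we can compute in polynomial time a form $\hat Q$ with $Q/2\le\hat Q\le2Q$.

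For $e=\{r,s\}$, let $P_e(v)$ be the multiple of $(\langle u_r,v\rangle\langle u_s,v\rangle)^{k/2}$ whose symmetric tensor has norm one. The scaling factor is at most $4^k$, and $|P_e(n_e)|\ge(4\kappa)^{-k}$.

**Lemma 7** *(a) For every pair $e$, the operator $\mathcal A_e=\lambda_e^kP_e(\nabla)$ satisfies $\hat Q(\mathcal A_e)\le\Lambda R^{-k/4}$.*

*(b) If $e$ is a heavy wall of $c$, then $\|\mathcal A(\cdot,n_e)\|_e^2\le\frac12\Lambda\hat Q(\mathcal A)$ for every $\mathcal A$.*

**Proof.** Apply Lemma 5 to $f=\sum_rf_r\nu_{\{r\}}$ with $i=j=k/2$. With Eq. (3), it gives $\|\mathcal A_ef\|_{30k}\le\mu^{k/2}B^{O(k)}$. Since $\|\mathcal A_e\|\le B^{O(k)}$, part (a) follows.

For (b), we isolate the wall with the operator

$$\mathcal I=\lambda_e^{15k-1}\,\partial_{u_r}^{7k}\,\partial_{u_s}^{7k}.$$

Consider one summand $q(x)\partial_{i_1}\cdots\partial_{i_k}$ of $\mathcal A$, where $q$ is a monomial of degree at most $k$. Expand $\partial_{i_k}f$ by Eq. (7), separating the term of $e$ from the sum $T$ of the others.

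For the term of $e$, apply Eq. (6) once for each of the $15k-1$ derivatives. Multiplication by $q$ does not affect this computation. The result is $c_*\,q(x)\,(n_e)_{i_1}\cdots(n_e)_{i_k}$ times Lebesgue measure on $F_e$, where

$$c_*=\pm(15k-1)!\,\big(\langle u_r,n_e\rangle\langle u_s,n_e\rangle\big)^{7k}$$

is the same for all summands and $|c_*|\ge4^{-14k}$.

For $T$, use Leibniz' rule. At most $k$ derivatives can fall on $q$. Every nonzero term is thus a polynomial multiple of

$$\lambda_e^{15k-1}\,\partial_{i_1}\cdots\partial_{i_{k-1}}\,\partial_{u_r}^i\partial_{u_s}^jT,\qquad6k\le i,j\le7k.$$

Split this by Lemma 5. The part $T'$ contributes zero by Eq. (6), because $i+j+k-1\le15k-1$. By Eq. (3), the parts $T''$ contribute at most $\mu^{6k}B^{O(k)}$ in the norm $\|\cdot\|_k$.

The absolute values of the entries of $\mathcal A$ sum to at most $\sqrt{k+1}\,d^k\|\mathcal A\|$, and $\mu^{6k}d^k\le R^{-k/2}$. Let $g$ agree with $\mathcal A(\cdot,n_e)$ on $L_e$ and be constant along $n_e$, so that $\|g\|=\|g\|_e$. Pair $\mathcal I\mathcal Af$ with $g\gamma$. Since $\|\mathcal I\mathcal Af\|_k\le B^{O(k)}\|\mathcal Af\|_{30k}$, we obtain

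$$\int_{F_e}g^2\gamma\le B^{O(k)}\|g\|\big(\|\mathcal Af\|_{30k}+R^{-k/2}\|\mathcal A\|\big).$$

Lemma 6 now gives $\|g\|^2\le\alpha^{-2}B^{O(k)}Q(\mathcal A)\le\Lambda Q(\mathcal A)/4$. □

The two parts differ in scale: (a) gains a factor $R^{-k/4}$, whereas (b) loses only $R^{k/100}$. The next section exploits this gap.

## 5. Search for the Walls

We find the heavy walls in four steps. A semidefinite program produces matrices for which each normal is an approximate joint eigenvalue. A random process extracts rough normals. A local iteration refines them, and a test removes false candidates.

### 5.1 The Semidefinite Program

Let $\Sigma$ be the matrix of $\hat Q$ restricted to operators with constant coefficients, that is, to symmetric tensors of order $k$. Eq. (3) and $0\le f\le1$ give

$$\operatorname{tr}\Sigma\le2(31k)^k+2\le B^{O(k)}.$$

Contract the second group of indices of $A_k$ with $v^{\otimes k}$, and apply $I-vv^{\top}$ to every index of the first group. Let $Y(\mathcal A,v)$ be the squared norm of the result. It is quadratic in $\mathcal A$ and has degree at most $6k$ in $v$. At $v=n_e$, this tensor is the degree-$k$ coefficient of the symbol on $L_e$. Hence $Y(\mathcal A,n_e)\le\|\mathcal A(\cdot,n_e)\|_e^2$.

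The unknown is a linear functional $\tilde{\mathbb E}$ on polynomials in $v$ of degree at most $6k$. Write $M=\tilde{\mathbb E}[v^{\otimes k}(v^{\otimes k})^{\top}]$. The program is

$$\begin{array}{l}\max\ \operatorname{tr}M^{1/2}\\[2pt]\text{subject to: }\left\{\begin{array}{l}\tilde{\mathbb E}\,1=1,\\ \forall\phi,\ \ \tilde{\mathbb E}\,\phi^2\ge0,\quad\tilde{\mathbb E}[\phi\,(\|v\|^2-1)]=0,\\ \operatorname{tr}(M\Sigma^{-1})\le\Lambda,\\ \forall\mathcal A,\ \ \tilde{\mathbb E}\,Y(\mathcal A,v)\le\Lambda\hat Q(\mathcal A),\end{array}\right.\end{array} \tag{9}$$

where $\phi$ ranges over the polynomials for which each expression is defined. The objective is concave and the constraints are linear matrix inequalities of polynomial size. As in list decoding (Karmalkar et al., 2019), the objective serves to spread the solution over all candidates.

By Lemma 7(b), evaluation at the normal of a heavy wall of $c$ is feasible, with slack in the last two constraints. Mixing it with a little of the uniform distribution on the sphere gives a relative interior point. So, if $c$ has a heavy wall, we can find a feasible point within $\Lambda^{-2}$ of the optimum in polynomial time. If no feasible point is found, we skip the class.

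Equip the polynomials of degree at most $k+1$ with the inner product $\tilde{\mathbb E}[\phi\phi']$, modulo null vectors. The dimension $h$ of this space is polynomial. As in Henrion and Lasserre (2005), let $X_i$ be the matrix of the form $\tilde{\mathbb E}[v_i\phi\phi']$ in an orthonormal basis. It represents multiplication by $v_i$ followed by an orthogonal projection, so $\sum_iX_i^2\preceq I$.

**Lemma 8** *For every heavy wall $e$ of $c$, there are a unit vector $\psi$ and a choice of sign $n=\pm n_e$ such that $\sum_i\|X_i\psi-n_i\psi\|^2\le2R^{-1/6}$.*

**Proof.** We first show that $\tilde{\mathbb E}P_e^2$ is not too small. By Cauchy–Schwarz,

$$Z:=\operatorname{tr}M^{1/2}\le\sqrt{\operatorname{tr}(M\Sigma^{-1})\operatorname{tr}\Sigma}\le\Lambda.$$

Let $p$ be the unit tensor of $P_e$. Mix $\tilde{\mathbb E}$ with evaluation at $n_e$, giving the latter weight $\theta$. The mixture is feasible. Its value is the nuclear norm of the block matrix $[\sqrt{1-\theta}\,M^{1/2},\ \sqrt\theta\,n_e^{\otimes k}]$. Splitting the rows into $p^\perp$ and $p$ and keeping the diagonal blocks, we see that this is at least

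$$(1-\theta)Z-\|M^{1/2}p\|+\sqrt\theta\,|P_e(n_e)|.$$

It is also at most $Z+\Lambda^{-2}$. Taking $\sqrt\theta=|P_e(n_e)|/(2\Lambda)$ gives

$$\|M^{1/2}p\|\ge\frac{P_e(n_e)^2}{4\Lambda}-\Lambda^{-2}\ge\Lambda^{-2}.$$

Thus $\tilde{\mathbb E}P_e^2\ge\Lambda^{-4}$.

Put $t=\langle v,n_e\rangle$. Modulo $\|v\|^2-1$, we have $Y(\mathcal A_e,v)=P_e^2(1-t^2)^k$. The last constraint and Lemma 7(a) yield

$$\tilde{\mathbb E}[P_e^2(1-t^2)^k]\le\Lambda^2R^{-k/4}\le R^{-k/6}\,\tilde{\mathbb E}P_e^2.$$

As $k$ is a power of two, repeated use of Cauchy–Schwarz gives $\tilde{\mathbb E}[P_e^2(1-t^2)]\le R^{-1/6}\tilde{\mathbb E}P_e^2$.

Finally, let $\psi_\pm=P_e\,(1\pm t)$. Then

$$\sum_\pm\tilde{\mathbb E}\big[\psi_\pm^2\|v\mp n_e\|^2\big]=4\,\tilde{\mathbb E}[P_e^2(1-t^2)],\qquad\sum_\pm\tilde{\mathbb E}\,\psi_\pm^2\ge2\,\tilde{\mathbb E}P_e^2.$$

So one of the two, once normalized, satisfies $\tilde{\mathbb E}[\psi^2\|v-n\|^2]\le2R^{-1/6}$. Projection can only decrease the norms of the polynomials $(v_i-n_i)\psi$. □

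### 5.2 Stochastic Extraction of the Normals

The error in Lemma 8 can be far larger than $1/K$, so diagonalizing one random combination of the $X_i$ need not separate the walls. We use instead a long product of random combinations, shown in Figure 1. This is a repeated measurement process of the type studied by Maassen and Kümmerer (2006). Its analysis adapts the argument for prediction by a dominating mixture (Solomonoff, 1978).

Add the matrix $X_0=(I-\sum_{i\ge1}X_i^2)^{1/2}$, and write $X(g)=\sum_{i=0}^dg_iX_i$.

> `ExtractNormals`
>
> $W:=I/h$; $\ J:=\lfloor R^{1/25}\rfloor$
>
> **for** $t=1,\dots,J$:
> - form $\Gamma_t:=(\operatorname{tr}X_iWX_j)_{i,j=0}^d$, which is positive semidefinite with trace one;
> - output a top eigenvector of $\Gamma_t$, with coordinate 0 removed, normalized if nonzero;
> - draw $g_t$ with density $g^{\top}\Gamma_tg$ relative to the standard Gaussian;
> - set $W:=X(g_t)WX(g_t)/(g_t^{\top}\Gamma_tg_t)$.

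Figure 1: Extraction of rough normals.

To draw $g_t$, choose an eigenvector of $\Gamma_t$ with probability equal to its eigenvalue. Give that coordinate density $z^2\gamma(z)$, and leave the others Gaussian.

**Lemma 9** *Let $e$ be a heavy wall of $c$. With probability at least $1/(8h)$, some output is within $R^{-1/200}$ of $\pm n_e$.*

**Proof.** Take $\psi,n$ from Lemma 8 and set $n_0=0$. Then $\sum_{i=0}^d\|X_i\psi-n_i\psi\|^2\le5R^{-1/12}$.

Relative to the Gaussian, the sequence $(g_1,\dots,g_J)$ has density $p=\|\Pi\|_F^2/h$, where $\Pi=X(g_J)\cdots X(g_1)$. We compare it with the density $q=\prod_t\langle g_t,n\rangle^2$. For Gaussian $g$ we have $\mathbb E\|X(g)y\|^2=\|y\|^2$. Replacing the factors one at a time therefore gives, under the Gaussian,

$$\mathbb E\Big\|\Pi\psi-\prod_t\langle g_t,n\rangle\,\psi\Big\|^2\le5J^2R^{-1/12}\le\frac1{16}.$$

Where $\|\Pi\psi\|^2<q/4$, the squared norm on the left exceeds $q/4$. It follows that $p\ge q/(4h)$ with $q$-probability at least $3/4$.

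Let $\chi_t=\mathbb E_g[\sqrt{g^{\top}\Gamma_tg}\,|\langle g,n\rangle|]$. By successive conditioning, $\sqrt{p/q}\,/\prod_t\chi_t$ has mean one under $q$. So it is at most 4 with $q$-probability at least $3/4$.

The intersection of the two events has $q$-probability at least $1/2$, and hence $p$-probability at least $1/(8h)$. On it, $\prod_t\chi_t\ge1/(8\sqrt h)$. Thus some $t$ satisfies $1-\chi_t\le\ln(8h)/J\le B^2/J$.

Put $s=n^{\top}\Gamma_tn$ and $z=\langle g,n\rangle$. Then $\mathbb E[g^{\top}\Gamma_tg\mid z]=sz^2+1-s$, and Jensen's inequality gives

$$2(1-\chi_t)\ge\mathbb E\big(\sqrt{sz^2+1-s}-|z|\big)^2\ge\frac{(1-s)^2}4\,\mathbb E\big[(1-z^2)^2\mathbf 1[|z|\le1]\big].$$

Hence $1-s=O(B/\sqrt J)$. Since $\Gamma_t$ has trace one, a unit top eigenvector $\hat n$ satisfies $\langle\hat n,n\rangle^2\ge2s-1$. Its distance from $\pm n$ is $O(B^{1/2}J^{-1/4})$, which proves the claim. □

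We run the procedure $O(h\ln(100K))$ times for every class. We combine each output with both signs and with all offsets on a grid of step $R^{-1/200}$ in $[-2B^2,2B^2]$. With probability $0.99$, every heavy wall $e$ of every class then has a candidate $\hat\lambda$ with unit gradient and $\|\hat\lambda-\lambda_e\|\le2R^{-1/200}$.

### 5.3 The Basic Refinement Step

Let $\hat\lambda$ have unit gradient $\hat n$, and let $\rho$ be its presumed accuracy. Let $\mathcal G$ be the space of affine functions that are constant along $\hat n$. With $\tau=\rho^{3/4}$, estimate by Eq. (8) the forms

$$\Phi(g,g')=\langle\partial_{\hat n}f,\ \cos(\hat\lambda/\tau)\,gg'\gamma\rangle,\qquad\Psi(g)=\langle\partial_{\hat n}f,\ \tau\sin(\hat\lambda/\tau)\,g\gamma\rangle$$

on $\mathcal G$, to accuracy $\alpha\rho^2$ in operator norm. Solve $\Phi(\hat g,\cdot)=\Psi(\cdot)$ for $\hat g\in\mathcal G$. The new candidate is $\hat\lambda-\hat g$, rescaled to unit gradient. A candidate is discarded if the system is singular.

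**Lemma 10** *Let $e$ be a heavy wall of $c$, and suppose $\|\hat\lambda-\lambda_e\|\le\rho\le2R^{-1/200}$. Then the new candidate is within $\rho/2$ of $\lambda_e$.*

**Proof.** We first show that the oscillation suppresses the other terms of Eq. (7). We integrate by parts one face at a time, as for Fourier transforms of polytopes (Diaz et al., 2016). Define

$$I(S,\phi)=\int\exp(\mathrm i\hat\lambda/\tau)\,\phi\gamma\,d\nu_S,\qquad Z(j,D)=\sum_{|S|=j,\ S\not\supseteq e}\ \sup_{\deg\phi\le D,\ \|\phi\|\le1}|I(S,\phi)|.$$

If $S\not\supseteq e$, apply Lemma 3 to $S\cup e$, with $z$ the indicator of one element of $e\setminus S$. The resulting $u$ is parallel to $L_S$. It has $\|u\|\le4B^2$ and $|\langle u,n_e\rangle|\ge1/2$, so $|\langle u,\hat n\rangle|\ge1/4$. Pairing Eq. (5) with the integrand of $I(S,\phi)$ gives

$$|I(S,\phi)|\le4\tau\Big(|I(S,\ \partial_u\phi-\langle u,x\rangle\phi)|+\sum_{t\notin S}|I(S\cup\{t\},\phi)|\Big).$$

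Sum over $S$, and bound the sets that now contain $e$ by Lemma 4(b). This yields

$$Z(j,D)\le\tau B^4\big(Z(j,D+1)+Z(j+1,D)+B^{O(j+D)}\operatorname{ar}(F_e)\big).$$

Iterate $l=\lfloor B/2\rfloor$ times and bound the remaining terms by Lemma 4(c). We have $\tau B^{O(1)}\le R^{-1/400}$. Since $B\ge\ln N$ and $R$ is large, we also have $R^{-(l-1)/400}\le\alpha$. Therefore

$$Z(2,2)\le\operatorname{ar}(F_e)\sum_{i=1}^l(\tau B^{O(1)})^i+(\tau B^{O(1)})^l\le\tau B^{O(1)}\operatorname{ar}(F_e). \tag{10}$$

Now consider the term of $e$. The ideal correction is $g^*=\hat\lambda-\lambda_e/\langle\hat n,n_e\rangle$. It lies in $\mathcal G$, has norm at most $2\rho$, and equals $\hat\lambda$ on $L_e$. We use the bounds

$$|\cos(y/\tau)-1|\le y^2/\tau^2,\qquad|\tau\sin(y/\tau)-y|\le|y|^3/\tau^2,$$

together with Lemma 4(a) and Eq. (10). Let $a=\langle\hat n,n_e\rangle\operatorname{ar}(F_e)$, and let $\mathbb E_F$ denote the Gaussian average on $F_e$. For unit $g,g'\in\mathcal G$ we get

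$$|\Phi(g,g')/a-\mathbb E_F\,gg'|\le\rho^{1/2}B^{O(1)},\qquad|\Psi(g)/a-\mathbb E_F\,g^*g|\le\rho^{3/2}B^{O(1)}.$$

These bounds also hold for the estimated forms.

For $g\in\mathcal G$ we have $|\partial_{n_e}g|\le\rho\|g\|$, and hence $\|g\|_e\ge\|g\|/2$. Lemma 6 gives $\mathbb E_F\,g^2\ge B^{-O(1)}\|g\|^2$. So $\Phi/a$ has an inverse of norm $B^{O(1)}$, and $\|\hat g-g^*\|\le\rho^{3/2}B^{O(1)}$. After rescaling, the error is at most $\rho^{3/2}B^{O(1)}\le\rho/2$. □

Logarithmically many steps therefore reach any inverse-polynomial accuracy.

### 5.4 Selection of the Candidates

It remains to remove the candidates that are far from every wall. We use three elementary facts.

*(i)* An affine function $g$ satisfies $\gamma_e(|g|\le\tau)=O(\tau/\|g\|_e)$.

*(ii)* If $\lambda$ has unit gradient, then $\min_\pm\|\lambda\mp\lambda_e\|\lesssim\|\lambda\|_e$. To see this, write $\lambda=t\lambda_e+g$ with $g$ constant along $n_e$. Then $\|g\|=\|\lambda\|_e$ and $1-|t|\le\|g\|$.

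*(iii)* If $e'\ne e$, the component of $n_{e'}$ parallel to $L_e$ has length at least $1/(16\kappa)$. This follows from Lemma 3 on $e\cup e'$, with $z$ the indicator of an element of $e'\setminus e$.

Let $\hat\lambda$ have unit gradient $\hat n$, and let $U$ be a measurable set invariant under translation along $\hat n$. Define

$$\Delta_c(\hat\lambda,U)=\big\langle\partial_{\hat n}f,\ (1-|\hat\lambda|/\tau)_+\,\mathbf 1_U\,\gamma\big\rangle.$$

Eqs. (7) and (8) apply to this test function, by integration along lines parallel to $\hat n$. If $e$ is a wall of $c$ and $\hat\lambda$ is within $\tau^2\le1/(32\kappa)$ of $\pm\lambda_e$, then

$$\big|\,|\Delta_c(\hat\lambda,U)|-\operatorname{ar}(F_e\cap U)\big|\lesssim\tau. \tag{11}$$

Indeed, the integral of $|\hat\lambda|\gamma/\tau$ over $L_e$ is $\lesssim\tau$. Every other pair contributes $\lesssim\tau$, by (i) and (iii).

**Theorem 11** *Under the hypotheses of Theorem 2, the following list can be computed in polynomial time with probability at least $0.99$, given accurate estimates. Its entries correspond to distinct walls and include every heavy wall. The entry for $e$ consists of one of its two classes and an affine function $\hat\lambda_e$ with unit gradient, within $\eta$ of $\pm\lambda_e$.*

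**Proof.** We may assume $\eta\le1/(100\kappa)$. Choose a sufficiently small inverse-polynomial $\tau$, and refine all candidates to presumed accuracy $\tau^2$. Estimate $|\Delta_c(\hat\lambda,\mathbb R^d)|$ within $\alpha/4$, and keep the candidates whose estimate is at least $\alpha/2$. By Eq. (11), every heavy wall keeps a candidate.

Conversely, let $\hat\lambda$ survive. By Eq. (7), some wall $e$ of $c$ has $\gamma_e(|\hat\lambda|\le\tau)\ge\alpha/(4K^2)$. By (i) and (ii), the distance of $\hat\lambda$ from $\pm\lambda_e$ is $\lesssim\tau/\alpha$, and so is at most $\eta$. Finally, (iii) lets us recognize and delete duplicates. □

## 6. Optimization with Known Walls

The hyperplanes do not yet define a classifier, since only part of each one belongs to the decision boundary. We first learn to sample from those parts. The sampled points then come with known assignments, which makes the final training problem convex.

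We introduce a second area threshold $\alpha_0\ge\alpha$ and a sample size $n$. They are chosen in the order $\alpha_0,n,\alpha,\eta$, with $n$ a fixed positive power of $N$ and the others fixed negative powers. Order each listed wall so that $\hat\lambda_e$ approximates $+\lambda_e$. Let $\pi_e$ and $\hat\pi_e$ be the orthogonal projections onto $L_e$ and $\{\hat\lambda_e=0\}$.

### 6.1 Sampling the Decision Boundary

For distinct listed walls $e,e'$, apply Eq. (11) with $\tau=\sqrt\eta$ and $U=\{\pm\hat\lambda_{e'}\circ\hat\pi_e<0\}$. On $L_e$, the functions $\hat\lambda_{e'}\circ\hat\pi_e$ and $\lambda_{e'}$ are at distance $\lesssim\eta$. By (i), (iii) and Markov's inequality, their signs differ with probability $\lesssim\sqrt\eta$. For small $\eta$, we can therefore estimate within $\alpha$ both

$$\operatorname{ar}(F_e)\qquad\text{and}\qquad\operatorname{ar}(F_e\cap\{\pm\lambda_{e'}<0\}).$$

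Let $\mathcal E$ consist of the listed walls with estimated area at least $2\alpha_0$. Its members have area at least $\alpha_0$, and all other walls have area at most $3\alpha_0$.

For $e\in\mathcal E$, *accept* the inequality $\pm\hat\lambda_{e'}\ge0$ if the second estimate is at most $\alpha$. Draw $n$ standard Gaussian vectors $z$, and *retain* the points $\hat\pi_e(z)$ that satisfy all accepted inequalities.

**Lemma 12** *Let $\alpha$ and $\eta$ be small enough in terms of $\alpha_0$ and $n$. With probability $0.99$, the following holds for every $e\in\mathcal E$ and every drawn $z$. The point $\hat\pi_e(z)$ is retained exactly when $\pi_e(z)\in F_e$, and $\|\hat\pi_e(z)-\pi_e(z)\|\le\sqrt\eta$.*

**Proof.** Let $\tilde F_e\subseteq L_e$ be defined by the exact versions of the accepted inequalities. Each removes area at most $2\alpha$ from $F_e$, so $\operatorname{ar}(F_e\setminus\tilde F_e)\lesssim\alpha$.

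Write $e=\{r,s\}$. Call an index $t\notin e$ *seen* if $\{r,t\}$ or $\{s,t\}$ is listed. Let

$$G=\{x\in L_e:\ a_t(x)\le a_r(x)\text{ for all seen }t\}.$$

Every listed inequality that is valid on $F_e$ is accepted, so $G\supseteq\tilde F_e\cup F_e$.

Since $r$ and $s$ have different classes, at least one of $\{r,t\}$ and $\{s,t\}$ is a wall. If $t$ is not seen, that wall has area less than $\alpha$. Lemma 4(b) then gives $\operatorname{ar}(F_{e\cup\{t\}})\lesssim\alpha$. Apply Eq. (4) inside $L_e$, with $U$ defined by the inequalities $a_t\le a_r$ for the unseen $t$. We obtain

$$\min\{\operatorname{ar}(F_e),\operatorname{ar}(G\setminus F_e)\}\le2\sum_{t\text{ unseen}}\operatorname{ar}(F_{e\cup\{t\}})\lesssim\alpha.$$

For small $\alpha$, the minimum is not the first term, which is at least $\alpha_0$. Hence $\gamma_e(F_e\triangle\tilde F_e)\lesssim\alpha/\alpha_0$.

The point $\pi_e(z)$ has law $\gamma_e$, and $\mathbb E\|\hat\pi_e(z)-\pi_e(z)\|\lesssim\eta$. As above, the exact and approximate sign tests disagree with probability $\lesssim\sqrt\eta$. The total failure probability is thus $\lesssim n(\alpha/\alpha_0+\sqrt\eta)$. □

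### 6.2 The Linear Program and Its Generalization Ability

For every $e\in\mathcal E$, introduce two new affine scores $a'_{e+}$ and $a'_{e-}$, with coefficients in $[-N,N]$. Write $w'_j$ for the gradient of the new score $a'_j$, and $\hat n_e$ for that of $\hat\lambda_e$. Find any solution of

$$\left\{\begin{array}{ll}\langle w'_{e+}-w'_{e-},\hat n_e\rangle\ge1/(4\kappa)&\forall e\in\mathcal E,\\[2pt]a'_{e\pm}(\hat x)\ge a'_j(\hat x)-2\sqrt\eta&\forall e\in\mathcal E,\ \forall j,\ \forall\hat x\text{ retained for }e.\end{array}\right. \tag{12}$$

Give each new prototype the most frequent label among fresh examples in its cell, breaking score ties by index. If $\mathcal E$ is empty, use a single prototype. There are at most $K(K-1)$ prototypes.

**Proof of Theorem 2.** The program is feasible by Lemma 12: for $e=\{r,s\}$, take $a'_{e+}=a_r$ and $a'_{e-}=a_s$. Any solution satisfies $a'_{e\pm}\ge a'_j-\eta'$ at all the sampled points $\pi_e(z)$ that lie in $F_e$, for some positive $\eta'\lesssim\sqrt\eta$.

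The intersections of $F_e$ with open halfspaces have VC dimension at most $d+1$. For $n$ a suitable power of $N/\alpha_0$, the sample meets every such set of $\gamma_e$-measure above $\alpha_0$. This holds for all $e\in\mathcal E$ with probability $0.99$ (Blumer et al., 1989). Consequently,

$$\operatorname{ar}\big(F_e\cap\{a'_{e\pm}<a'_j-\eta'\}\big)\le\alpha_0\qquad\text{for all }e\in\mathcal E\text{ and all }j. \tag{13}$$

Shrink the cell of the new prototype $j$ to the convex set

$$G_j=\{x:\ a'_j(x)-a'_l(x)\ge9\kappa\eta'\|w'_j-w'_l\|\ \text{ for all }l\}.$$

This removes measure $\lesssim\eta'$.

Suppose that a point of $G_j$ satisfied $a'_{e\pm}\ge a'_j-\eta'$ for both signs. Then $w'_{e+}$ and $w'_{e-}$ would both be within $1/(9\kappa)$ of $w'_j$, contrary to Eq. (12). So Eq. (13) gives $\operatorname{ar}(F_e\cap G_j)\le2\alpha_0$ for $e\in\mathcal E$. The other walls have area at most $3\alpha_0$. Hence the true decision boundary has area $\lesssim\alpha_0$ inside $G_j$.

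Apply Eq. (4) to $G_j$ and each class region. All classes except the largest one have measure $\lesssim\alpha_0$ in $G_j$. If the joint frequencies of cells and labels are estimated within $\alpha_0$, the returned classifier therefore has error $\lesssim\alpha_0+\sqrt\eta$.

Choose $\alpha_0$ so that its contribution is at most $\epsilon/4$. Then choose $n$, $\alpha$ and $\eta$ as required above, with $\eta$ also contributing at most $\epsilon/4$. Their exponents depend only on the constants in $\lesssim$, and they determine $c_0$. Finally choose $\delta$.

Every step takes polynomial time. The five possible failures concern deleted prototypes, estimates, extraction, Lemma 12 and Eq. (13). Each has probability at most $0.01$. □

## 7. Scope of the Steerability Condition

### 7.1 Perturbed Prototypes

The perturbation of each prototype supplies the direction that steers it.

**Proof of Theorem 1.** Take $\delta_1\le\delta/10$ sufficiently small. The hypothesis then forces $d$ to be large and $\ln K\le d^{\delta_1}$. Consider the quantities

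$$|\|g_r\|^2-1|,\qquad|\langle g_r,\bar w_t\rangle|,\qquad|\langle g_r,g_t\rangle|\ \ (r\ne t).$$

By Gaussian and chi-square tail bounds, all are at most $d^{-2/5}$, except with probability $O(K^2)\exp(-d^{1/5}/8)\le0.01$.

On this event, the vectors $u_r=g_r/\sigma$ satisfy

$$|\langle u_r,w_t\rangle-\mathbf 1[r=t]|\le2d^{-2/5}/\sigma\le d^{-1/4}.$$

Divide all scores by 3 and multiply the $u_r$ by 3. The classifier is unchanged, and its prototypes are $(6/\sigma,d^{-1/4})$-steerable. Since $6\sigma^{-1}\ln(dK/\epsilon)\le6d^{\delta_1}\le d^\delta$, Theorem 2 applies with $R=d$. □

Theorem 2 also covers deterministic families. Unit prototypes with pairwise inner products at most $d^{-1/4}$ in absolute value are steered by $u_r=w_r$. They are learned in polynomial time whenever $\ln(dK/\epsilon)\le d^\delta$.

### 7.2 A Lower Bound

A value of $\mu$ that merely tends to zero is not enough, even with $\kappa=1$.

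**Theorem 13** *Let $K\ge2$ be a power of two and $0<\mu<1$. Put $n=\lceil2\mu^{-2}\ln(2K)\rceil$ and $t=\lfloor\ln K/\ln(n+1)\rfloor$. If $t\ge1$ and $d\ge2n^2$, there are at least $(d/2)^{t/2}$ classifiers with classes $\pm1$ that are pairwise uncorrelated under $\gamma$, each having $K$ prototypes that are $(1,\mu)$-steerable.*

**Proof.** Index the prototypes by the vectors $r\in\mathbb F_2^{\log_2K}$. By Hoeffding's inequality, there are $z_1,\dots,z_n$ in this space such that $|\sum_i(-1)^{r\cdot z_i}|\le\mu n$ for all $r\ne0$. Put $w_r=n^{-1/2}((-1)^{r\cdot z_i})_{i\le n}$ and $b_r=0$. These prototypes are steered by $u_r=w_r$.

At most $(n+1)^{t-1}<K$ vectors are sums of fewer than $t$ of the $z_i$. Choose a vector $z$ that is not such a sum, and let $\mathcal C(r)=(-1)^{r\cdot z}$.

Multiplying each coordinate $x_i$ by $(-1)^{s\cdot z_i}$ shifts the winner by $s$, and so multiplies $H$ by $(-1)^{s\cdot z}$. The coefficient of $h_\beta$ in $H$ therefore vanishes unless $\sum_i\beta_iz_i=z$. Thus every Hermite polynomial occurring in $H$ involves at least $t$ variables. Copies of $H$ placed on coordinate sets that share fewer than $t$ elements are then uncorrelated.

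Choose a prime $p$ with $d/(2n)\le p\le d/n$, so that $p\ge n$. The graphs of the polynomials of degree less than $t$ over $\mathbb F_p$, on $n$ fixed arguments, give $p^t\ge(d/2)^{t/2}$ such coordinate sets (Nisan and Wigderson, 1994). □

A statistical query algorithm that learns a family of $L$ pairwise uncorrelated functions to error $1/4$ needs $L^{\Omega(1)}$ queries or tolerance $L^{-\Omega(1)}$ (Blum et al., 1994). When $K$ is of order $d$ and $\mu=d^{-o(1)}$, the parameter $t$ tends to infinity. No such algorithm is then polynomial.

## 8. Conclusions

Under Gaussian inputs and noiseless labels, multi-prototype classifiers can be learned in polynomial time after a perturbation of length $d^{-\delta_1}\ln(dK/\epsilon)$, provided that this length is at most one. This holds with many more prototypes than dimensions. The combinatorial search over assignments is avoided: the walls are recovered from moments, and a linear program then produces the prototypes.

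The result concerns complexity rather than practice. The exponent of the running time is large, $\delta_1$ is small, and the algorithm does not minimize the regularized objective of Aiolli and Sperduti (2005). It remains open whether arbitrary inverse-polynomial perturbations suffice, whether $K$ output prototypes are enough, and whether annealed local search has a similar guarantee.
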